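# Grouped Homogeneous Mixtures: Shallow under Every Grouping, Hard at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A homogeneous mixture is defined only after the coordinates of the data have been grouped into variables. Suppose a distribution is a small shallow mixture under *every* grouping of its coordinates into $p$ variables. Must it be a small deep mixture of the individual coordinates? With signed weights the answer is yes, already for $p=2$. We prove that with nonnegative weights it is no, for every fixed $p$. There are distributions on $d$ bits that have polynomial nonnegative rank under all $p^d$ groupings, yet require sum-product networks of size $\exp(d^{1/p-\eta})$, for any fixed $\eta>0$ and whatever the depth and structure. The bound survives an inverse polynomial error in total variation. It follows from a new limit on the low-order moments that a network can produce while staying close to the uniform distribution. For coarser *approximation* the answer changes: a density of constant degree whose matricizations all have polynomial nonnegative rank is within $\epsilon$ of a hidden Markov model with $\exp(\mathrm{poly}(\log d,1/\epsilon))$ states. The power of $1/\epsilon$ in the exponent is necessary.

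## 1 Introduction

Hidden Markov models (HMM), tensorial mixture models (TMM), latent tree models (LTM) and nonnegative hierarchical tensor formats ($\mathrm{HTF}_+$) all store a large mixture of product densities in little space. Jaini, Poupart and Yu [11] placed these models inside the class of sum-product networks (SPN). They also showed that the size of a *shallow* SPN is exactly the nonnegative rank of the mixture's tensor.

In their framework a variable may be a vector, such as an image patch in a TMM [16]. One distribution therefore has many tensors, one for each grouping of its coordinates, and each tensor has its own shallow size. We ask whether these shallow sizes together control the size of a deep model over the single coordinates. A deep model splits its coordinates into groups recursively, so one might expect it to be small if no split is ever expensive. For signed weights this is true: if all matricizations have rank at most $R$, then every tree carries an HTF with at most $R$ bases per node [8].

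Our first contribution is a family of distributions on $d$ bits for which no split is expensive. Their densities are random polynomials of constant degree. For any fixed $p$, we can arrange that all groupings into $p$ variables have polynomial nonnegative rank. In the simplest case the degree is five and each of the $2^d$ matricizations has nonnegative rank at most $4d^2$.

Our main result is that every SPN for these distributions has size $\exp(d^{\Omega(1)})$. The exponent is $1/4-o(1)$ in the quintic case and approaches $1/p$ as the degree grows. The network may share nodes, have any depth, and use different splits in different branches. The usual way to bound the size of such a network is to count the terms needed in a sum of products over two, or a few, sets of variables. By construction, that count is polynomial here. We instead show that the moments of small, nearly uniform SPNs form a set of small Gaussian width, by an argument that uses all scales of the network.

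Finally, we prove a positive result. For densities of constant degree, small nonnegative ranks of all matricizations yield an HMM of quasi-polynomial size at any constant accuracy. Thus the error in our lower bound has to be inverse polynomial, and the logarithm of the worst-case size grows as a power of $1/\epsilon$.

We state the question in §2 and construct the distributions in §3. The separation is in §4, approximation is treated in §5, and §6 concludes. Appendix B contains the proofs.

## 2 Mixture Models over Grouped Variables

Let $\mathbf x\in\{\pm1\}^d$, and take the two point masses as basis densities for each coordinate. The tensor $\mathcal W$ of a homogeneous mixture is then its probability table. Let $U$ be the uniform distribution. We call $f=2^d\mathcal W$ the *density* of $\mathcal W$, and take norms of functions with respect to $U$. Write $x_S=\prod_{i\in S}x_i$. The *degree* of $\mathcal W$ is the degree of $f$ as a multilinear polynomial. We denote total variation distance by $\mathrm{TV}$ and put $L=\ln d$ throughout.

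**Sum-product networks** An SPN is a rooted directed acyclic graph whose leaves are nonnegative functions of one coordinate. The *scope* of a node is the set of coordinates below it. A sum node forms a nonnegative combination of children with equal scopes, and a product node multiplies children with disjoint scopes. The *size* is the number of nodes. Let $\mathrm{spn}_\epsilon(\mathcal W)$ be the least size of an SPN computing a distribution $Q$ with $\mathrm{TV}(Q,\mathcal W)\le\epsilon$. By [11, Theorem 3.1], lower bounds on this quantity apply to HMM, TMM, LTM and $\mathrm{HTF}_+$, on every tree and in every order. As in [11], the tables of an HMM may depend on the position.

**Grouped ranks** Let $\pi=(A_1,\dots,A_p)$ be a partition of $[d]$, with empty parts allowed. Let $\mathrm{rank}^\pi_+(\mathcal W)$ be the least $r$ such that
$$\mathcal W(\mathbf x)=\sum_{z=1}^r\prod_{\ell=1}^p f_{z,\ell}(\mathbf x_{A_\ell}),\qquad f_{z,\ell}\ge0. \tag{1}$$
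By [11, Theorem 4.1], this is the number of product nodes in the smallest shallow SPN that treats each group as one variable. Define
$$R_p(\mathcal W)=\max_\pi\ \mathrm{rank}^\pi_+(\mathcal W).$$
Then $R_2$ is the largest nonnegative rank of a matricization, and $R_2\le R_3\le\dots\le R_d=\mathrm{rank}_+$.

Our question is whether, for some fixed $p$, a polynomial bound on $R_p$ forces a small SPN.

## 3 Compact Representation under Every Grouping

Fix integers $p,q\ge2$ and put
$$t=pq+1,\qquad a=(p-1)q,\qquad \gamma=\frac{1}{4p\,d^{\,a+(q+1)/2}}.$$
Let $G=(G_S)$ be a vector of independent standard Gaussians indexed by the $t$-subsets of $[d]$, and define
$$g(\mathbf x)=\sum_{|S|=t}G_S\,x_S,\qquad \mathcal W_G(\mathbf x)=2^{-d}\big(1+\gamma g(\mathbf x)\big). \tag{2}$$
Implicit constants below may depend on $p$, $q$ and $t$.

**Theorem 3.1.** *With probability $1-e^{-\Omega(d)}$, the tensor $\mathcal W_G$ is a distribution with density in $[\frac12,\frac32]$, and $R_p(\mathcal W_G)\le2p\,d^{(p-1)q}$.*

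The reason is the pigeonhole principle. Under any grouping, every monomial of $g$ has $q+1$ coordinates in a single group. A mixture component fixes the other $a$ coordinates, and that group's leaf handles all the corresponding monomials together. Random signs cancel inside the leaf, which is what allows $\gamma$ to be as large as it is.

Note that (2) also writes $\mathcal W_G$ as a *signed* combination of $\binom dt+1$ rank-1 tensors.

## 4 Separation

We now show that a network with univariate leaves cannot imitate this cancellation. The first result concerns all SPNs near the uniform distribution.

**Theorem 4.1.** *Fix $t\ge2$, let $d$ be large, and let $d\le s\le2^d$. With probability at least $1-2e^{-d/2}$, the polynomial $g$ in (2) has the following property. If $Q$ is computed by an SPN of size at most $s$ and is within total variation $d^{-t}$ of some distribution with density at most $2$, then*
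$$\mathbb E_Q\,g\ \le\ C_t\,d\,(\ln s)^{(t-1)/2}(\ln d)^{3t/2-1}. \tag{3}$$

An unrestricted distribution with density at most $2$ can have $\mathbb E\,g$ of order $d^{t/2}$. For odd $t$, the density $1+\mathrm{sign}(g)$ is an example. A network of quasi-polynomial size reaches only $d\cdot\mathrm{polylog}(d)$, whatever the fixed degree $t$.

The proof has three steps. We first balance the network. We then delete every node whose moments of order at most $t$ have large Euclidean norm, and show that little probability is lost. Last, we bound the Gaussian width of the moments of the remaining networks. A product node on $n$ coordinates contributes about $n$, and a sample passes through $O(d/n)$ such nodes, so each scale contributes about $d$.

Since $g$ has mean of order $d^{(q+1)/2}$ under $\mathcal W_G$, we obtain the separation.

**Theorem 4.2.** *Fix $p,q\ge2$. With probability $1-e^{-\Omega(d)}$,*
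$$R_p(\mathcal W_G)\le2p\,d^{(p-1)q}\qquad\text{and}\qquad \mathrm{spn}_\epsilon(\mathcal W_G)>\exp\!\Big(\frac{d^{(q-1)/(pq)}}{\ln^4d}\Big)\quad\text{for all }0\le\epsilon\le d^{-t}. \tag{4}$$

**Corollary 4.3.** *For all large $d$, some distribution of degree five on $d$ bits has nonnegative rank at most $4d^2$ in every matricization, while every SPN within total variation $d^{-5}$ of it has more than $\exp(d^{1/4}/\ln^4d)$ nodes.*

The exponent in (4) tends to $1/p$ as $q$ grows. This is the correct limit for our family, and a shallow network attains it.

**Proposition 4.4.** *With probability $1-e^{-\Omega(d)}$, the distribution $\mathcal W_G$ is within total variation $d^{-t}$ of a shallow SPN with $\exp\big(O(d^{(q+1)/(pq+1)}\ln^2d)\big)$ product nodes.*

The closest earlier results fix either an order or a small set of players. Nisan [13] asked whether the nonnegative ranks of the matricizations along one order characterize the size of a monotone branching program in that order, which is essentially an HMM. Fournier, Malod, Szusterman and Tavenas [5] showed that they do not. Draisma, Kushilevitz and Weinreb [4] found a random function of three variables, over large alphabets, whose nondeterministic and randomized communication costs are exponentially larger than those of its three bipartitions. In both settings the model is told how to split its input. In Theorem 4.2 it chooses its own splits, all groupings into $p$ parts are cheap, and the coordinates are bits.

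The theorem also concerns monotone arithmetic circuits. Since nothing cancels, a monotone circuit for $\sum_{\mathbf x}\mathcal W(\mathbf x)\prod_i z_{i,x_i}$ is an SPN once unused gates are removed. The standard lower bounds [17; 15; 12; 1] turn a small circuit into a short sum of products over disjoint sets of variables, and then rule out such a sum. For $\mathcal W_G$, a short sum with $p$ factors exists for every prescribed partition. This remains true after conditioning or marginalizing, since neither increases $R_p$. We know of no earlier superpolynomial SPN lower bound for a distribution on bits with this property, even for $p=2$.

## 5 Approximate Representation

The distributions of §3 are at inverse polynomial distance from uniform. Could another density of constant degree give the same separation at constant error? The next theorem shows that it cannot.

**Theorem 5.1.** *Fix $t$. Let $\mathcal W$ be a distribution on $d$ bits of degree at most $t$ with $R_2(\mathcal W)\le R$, and let $0<\epsilon\le\frac12$. In any order of the coordinates, $\mathcal W$ is within total variation $\epsilon$ of an HMM whose number of states $r$ satisfies*
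$$\ln r\ \le\ C_t\Big(\frac{\ln^t(2R)}{\epsilon^2}\Big)^{t}\ln\frac d\epsilon. \tag{5}$$

Nonnegativity bounds the trace norm of certain matrices of moments by a power of $\log R$. These matrices are therefore close to a subspace of dimension $O(\log^t(2R)/\epsilon^2)$, and the HMM only has to keep a few running sums built from that subspace.

**Dependence on the accuracy** Under the $\ell_\infty$ distance between tensors, $O(1/\epsilon^2)$ product nodes always suffice [11, Theorem 5.1]. Under total variation, the power of $1/\epsilon$ moves into the exponent.

**Corollary 5.2.** *Let $\sigma(d,\epsilon)$ be the maximum of $\mathrm{spn}_\epsilon(\mathcal W)$ over distributions on $d$ bits with degree at most five and $R_2(\mathcal W)\le4d^2$. There are constants $C,\epsilon_0>0$ such that, for $d^{-5}\le\epsilon\le\epsilon_0$,*
$$\epsilon^{-1/21}\ \le\ \ln\sigma(d,\epsilon)\ \le\ C\epsilon^{-10}\ln^{26}d .$$

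**Dependence on nonnegativity** Every distribution of constant degree has polynomial ordinary rank. That alone does not imply (5), as a variant of the gap-Hamming problem [2] shows.

**Proposition 5.3.** *Let $\mathcal W$ have the quartic density $\frac12(1+\langle\mathbf x,\mathbf y\rangle/\sqrt n)^2$, where $\mathbf x,\mathbf y\in\{\pm1\}^n$. An HMM that emits $\mathbf x$ before $\mathbf y$ and is within total variation $1/100$ of $\mathcal W$ has at least $e^{\sqrt n/20}/100$ states.*

## 6 Conclusion

A distribution can be a small shallow mixture under every grouping into a fixed number of variables and still have no small deep representation. For densities of constant degree, the gap is $\exp(d^{\Omega(1)})$ at inverse polynomial error and at most quasi-polynomial at constant error.

Our hard distributions are random, and we do not have an explicit one. We also do not know whether Theorem 5.1 holds without the degree assumption, or whether another family can exceed the exponent $1/p$.

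# Supplementary Material

## A Background

For a distribution $Q$ on the coordinates in $A\subseteq[d]$, let $m^k(Q)$ be the vector indexed by the $k$-subsets $S$ of $[d]$ whose entry is $\mathbb E_Q\,x_S$ if $S\subseteq A$, and $0$ otherwise. For a nonnegative function $h$, define $m^k(h)$ likewise with entries $\mathbb E_U[h\,x_S]$. We use the following standard facts.

**Hypercontractivity** [14, Chapter 9] If $\phi$ has degree at most $k$ and $b\ge2$, then
$$\|\phi\|_b\le b^{k/2}\|\phi\|_2,\qquad\|\phi\|_2\le e^k\|\phi\|_1. \tag{6}$$
If $h\ge0$ and $\|h\|_1\le1$, Hölder's inequality gives $\|h\|_{b/(b-1)}\le\|h\|_2^{2/b}$. Testing $h$ against homogeneous polynomials of degree $k$ then gives the level inequality
$$\|m^k(h)\|_2\le b^{k/2}\|h\|_2^{2/b}. \tag{7}$$

**Gaussian concentration** A $\lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/(2\lambda^2)}$.

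**Sudakov–Fernique inequality** [18, Chapter 7] If two centered Gaussian processes satisfy $\mathbb E(X_u-X_v)^2\le\mathbb E(Y_u-Y_v)^2$ for all $u,v$, then $\mathbb E\sup X\le\mathbb E\sup Y$.

**Normalization** Let $f$ be a density, let $\tilde f\ge0$, and suppose $\|f-\tilde f\|_1\le\epsilon<1$. Rescaling $\tilde f$ to a density moves it by at most $\epsilon$ in $L_1$. The resulting distribution is therefore within total variation $\epsilon$ of $f$.

## B Proofs

### B.1 Grouped ranks

*Proof of Theorem 3.1.* Fix a partition $(A_1,\dots,A_p)$. Each $t$-set $S$ meets some part in at least $q+1$ elements. Let $A_{\ell(S)}$ be the first such part, let $J(S)$ consist of the $q+1$ smallest elements of $S\cap A_{\ell(S)}$, and put $I(S)=S\setminus J(S)$. Then $|I(S)|=a$. For $\ell\in[p]$ and each $a$-set $I$, define
$$h_{\ell,I}=\sum_{S:\ \ell(S)=\ell,\ I(S)=I}G_S\,x_{J(S)},\qquad H_\ell=\sum_I|h_{\ell,I}|.$$
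These are functions of $\mathbf x_{A_\ell}$, and $g=\sum_{\ell,I}x_Ih_{\ell,I}$.

Fix also $\ell$ and $\mathbf x$. Each $h_{\ell,I}(\mathbf x)$ is a centered Gaussian of variance at most $d^{q+1}$, so
$$\mathbb E H_\ell(\mathbf x)\le B:=d^{a+(q+1)/2}.$$
Each coefficient $G_S$ occurs at most once, so $H_\ell(\mathbf x)$ is $d^{t/2}$-Lipschitz in $G$. Since $B^2=d^{t+a}$, we get $\Pr[H_\ell(\mathbf x)>2B]\le e^{-d^a/2}$.

There are $p^{d+1}2^d$ choices of the partition, $\ell$ and $\mathbf x$, and $a\ge2$. Hence, with probability $1-e^{-\Omega(d)}$, all of them satisfy $\gamma H_\ell(\mathbf x)\le1/(2p)$. In that case $|\gamma g|\le\frac12$, and $\mathcal W_G$ is a distribution because $\mathbb E_Ug=0$. Moreover,
$$1+\gamma g=\sum_{\ell=1}^p\Big[\Big(\frac1p-\gamma H_\ell\Big)+\gamma\sum_I\sum_{\boldsymbol\xi\in\{\pm1\}^I}\Big(|h_{\ell,I}|+h_{\ell,I}\prod_{i\in I}\xi_i\Big)\prod_{i\in I}\mathbf 1[x_i=\xi_i]\Big].$$
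Every term is a nonnegative function of one group times indicators of single coordinates, so it has the form required in (1). The number of terms is $p\big(1+2^a\binom da\big)\le2p\,d^a$. ∎

### B.2 Balancing and pruning

Call an SPN *balanced* if it is a tree and every product node has two children, each containing at most $2/3$ of its scope. The first lemma is the classical depth reduction of Hyafil [10], in the form we need.

**Lemma B.1.** *A distribution on $d\ge3$ bits computed by an SPN of size $s$ is computed by a balanced SPN of size at most $(4sd)^{3L}$.*

*Proof.* Make all products binary, leaving at most $s_0=sd$ nodes. Consider any binary SPN with at most $s_0$ nodes on $n\ge2$ coordinates. Write $F_u$ and $S_u$ for the function and scope of a node $u$, and call $u$ *large* if $|S_u|>2n/3$. The root is large, no leaf is large, and the children of a large sum node are large.

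At each large product node, designate a child with the larger scope as *heavy*. The other child is not large. The *frontier* consists of the heavy children that are not large. Their scopes have sizes in $(n/3,2n/3]$.

For $v$ in the frontier, and $u$ large or in the frontier, define
$$K_{u,v}=\begin{cases}\mathbf 1[u=v]&\text{if $u$ is in the frontier},\\ \sum_{u'}w_{uu'}K_{u',v}&\text{if $u$ is a large sum node},\\ K_{u',v}F_{u''}&\text{if $u$ is a large product with heavy child $u'$ and other child $u''$}.\end{cases}$$
By induction, $F_u=\sum_vF_vK_{u,v}$, and each nonzero $K_{u,v}$ has scope $S_u\setminus S_v$. For fixed $v$, the recursion is itself a binary SPN once zeros and factors $1$ are dropped. It uses at most one node for each large node, together with original nodes that are not large. So it has at most $s_0$ nodes.

The root function is thus a sum of at most $s_0$ products of two functions. Each factor has at most $2n/3$ coordinates and a binary SPN with at most $s_0$ nodes. Expand the factors recursively, using a leaf when one coordinate remains. Each round multiplies the size bound by at most $4s_0$, and there are at most $\log_{3/2}d\le3L$ rounds. ∎

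We always discard nodes that compute zero, together with their subtrees. Each remaining node $v$ has a distribution $Q_v\propto F_v$ on its scope. Call $v$ *$\Lambda$-flat* if
$$\|m^k(Q_v)\|_2\le\Lambda^k\qquad\text{for }1\le k\le t.$$
Call the SPN $\Lambda$-flat if all its nodes are.

**Lemma B.2.** *Let $Q$ be computed by a balanced SPN of size at most $N$, and be within total variation $\epsilon$ of a distribution with density at most $2$. Suppose $\Lambda^2\ge32$ and*
$$\eta:=d^{t/2}\big(\epsilon+2N\,2^{-\Lambda^2/16}\big)<1.$$
*Then some balanced $\Lambda$-flat SPN computes a distribution $Q'$ with $\mathrm{TV}(Q,Q')\le\eta$.*

*Proof.* While the current network has a node that is not flat, replace that node by zero. Do not rescale any weights. The process ends within $N$ steps and preserves balance.

Suppose step $i$ deletes $v$. It subtracts from the root function a nonnegative measure $\mu_i=F_vK$, where $K$ depends only on coordinates outside $S_v$. Hence the marginal of $\mu_i$ on $S_v$ is proportional to the current $Q_v$. Also $\sum_i\mu_i\le Q$ pointwise.

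Since $v$ is not flat, there are $k\le t$ and a homogeneous polynomial $\phi$ of degree $k$ on $S_v$ with $\|\phi\|_2=1$ and $\mathbb E_{Q_v}\phi>\Lambda^k$. Let $E_i=\{\phi>\Lambda^k/2\}$. By Cauchy–Schwarz, $\|\phi\|_\infty\le d^{t/2}$, so
$$\Lambda^k<\Lambda^k/2+d^{t/2}Q_v(E_i).$$
Thus $Q_v(E_i)\ge d^{-t/2}$, and the total mass of $\mu_i$ is at most $d^{t/2}\mu_i(E_i)$.

On the other hand, Markov's inequality and (6) with $b=\Lambda^2/16$ give
$$U(E_i)\le\big(2b^{k/2}/\Lambda^k\big)^b=(2\cdot4^{-k})^b\le2^{-\Lambda^2/16}.$$
Put $E=\bigcup_iE_i$. The total mass removed is at most
$$d^{t/2}\sum_i\mu_i(E)\le d^{t/2}Q(E)\le d^{t/2}\big(\epsilon+2U(E)\big)\le\eta.$$
In particular the root survives. Normalizing it gives $Q'$. ∎

### B.3 Gaussian width of the moments

For real $n\in[1,d]$ and $1\le k\le t$, let $\mathcal K_k(n)$ consist of $0$ and all vectors $m^k(Q)$, where $Q$ is computed by a balanced $\Lambda$-flat SPN on at most $n$ of the $d$ coordinates. The size of the SPN is unrestricted. This set lies in the Euclidean ball of radius $\Lambda^k$. Define
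$$w_k(n)=\mathbb E\sup_{y\in\mathcal K_k(n)}\langle\Gamma,y\rangle,$$
where $\Gamma$ is a standard Gaussian vector of the appropriate dimension.

**Lemma B.3.** *For $d\ge3$, we have $w_k(n)\le C_k\,n\,\Lambda^{k-1}L^{k-1/2}$.*

*Proof.* We use induction on $k$. Vectors in $\mathcal K_1(n)$ have $\ell_1$ norm at most $n$, so $w_1(n)\le n\sqrt{2\ln(2d)}\le2n\sqrt L$. Now let $k\ge2$.

*Expansion over product nodes.* Normalize every node, so that each sum node is a convex combination. Traverse the tree from the root, choosing one child at each sum node according to its weights and both children at each product node. Let $\beta_u$ be the probability of reaching $u$.

For vectors $y$ and $z$ indexed by $j$-sets and $(k-j)$-sets, put
$$(y*z)_S=\sum_{J\subset S,\ |J|=j}y_J\,z_{S\setminus J}.$$
Write $m^j_u=m^j(Q_u)$. A product node $u$ with children $u',u''$ satisfies
$$m^k_u=m^k_{u'}+m^k_{u''}+\sum_{j=1}^{k-1}m^j_{u'}*m^{k-j}_{u''}.$$
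Moments are linear at sum nodes, and $m^k$ vanishes at leaves. Therefore
$$m^k(Q)=\sum_{u\text{ product}}\beta_u\sum_{j=1}^{k-1}m^j_{u'}*m^{k-j}_{u''}. \tag{8}$$

*Grouping by scale.* Let $n_i=(2/3)^in$, and assign a product node to class $i$ if its scope size lies in $(n_{i+1},n_i]$. Only indices with $n_i\ge2$ occur, and there are at most $3L$ of them.

By balance, no node of class $i$ is a descendant of another. The nodes of class $i$ reached in one traversal therefore have disjoint scopes, so there are at most $n/n_{i+1}$ of them. Taking expectations,
$$\sum_{u\in\text{class }i}\beta_u\le\frac{3n}{2n_i}.$$
Together with (8), this shows that for every $\Gamma$,
$$\sup_{y\in\mathcal K_k(n)}\langle\Gamma,y\rangle\le\sum_i\frac{3n}{2n_i}\sum_{j=1}^{k-1}\ \sup_{y\in\mathcal K_j(n_i),\ z\in\mathcal K_{k-j}(n_i)}\langle\Gamma,y*z\rangle. \tag{9}$$
Here we used that each supremum on the right is nonnegative.

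*One scale.* We follow the usual proof of Chevet's inequality [18, Chapter 8]. Each entry of $y*z$ is a sum of at most $2^k$ entries of $y\otimes z$, and no entry is used twice. Cauchy–Schwarz and flatness give
$$\|y*z-y'*z'\|_2^2\le2^k\|y\otimes z-y'\otimes z'\|_2^2\le2^{k+1}\Big(\Lambda^{2(k-j)}\|y-y'\|_2^2+\Lambda^{2j}\|z-z'\|_2^2\Big).$$
Apply Sudakov–Fernique with the comparison process
$$2^{(k+1)/2}\big(\Lambda^{k-j}\langle\Gamma',y\rangle+\Lambda^j\langle\Gamma'',z\rangle\big),$$
where $\Gamma',\Gamma''$ are independent standard Gaussian vectors. Each supremum on the right of (9) then has expectation at most
$$2^{(k+1)/2}\big(\Lambda^{k-j}w_j(n_i)+\Lambda^jw_{k-j}(n_i)\big)\le C'_k\,n_i\,\Lambda^{k-1}L^{k-3/2},$$
by the induction hypothesis. The factor $n_i$ cancels in (9). Summing over $j$ and the at most $3L$ classes proves the claim. ∎

### B.4 The separation

*Proof of Theorem 4.1.* Put $N=(4sd)^{3L}$ and $\Lambda^2=32\log_2N=O(L\ln s)$. The set $\mathcal K_t(d)$ does not depend on $G$, and $\sup_{y\in\mathcal K_t(d)}\langle G,y\rangle$ is $\Lambda^t$-Lipschitz in $G$. Each $g(\mathbf x)$ is a centered Gaussian of variance at most $d^t$. By concentration and a union bound over $\mathbf x$, each of the inequalities
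$$\sup_{y\in\mathcal K_t(d)}\langle G,y\rangle\le w_t(d)+\sqrt d\,\Lambda^t,\qquad\|g\|_\infty\le2d^{(t+1)/2} \tag{10}$$
fails with probability at most $e^{-d/2}$. Assume both hold.

Let $Q$ be as in the theorem. Lemmas B.1 and B.2 give a distribution $Q'$ with $m^t(Q')\in\mathcal K_t(d)$ and
$$\mathrm{TV}(Q,Q')\le d^{t/2}(d^{-t}+2/N)\le2d^{-t/2}.$$
Since $\mathbb E_{Q'}g=\langle G,m^t(Q')\rangle$, Lemma B.3 and (10) yield
$$\mathbb E_Qg\le C_t\,d\,\Lambda^{t-1}L^{t-1/2}+\sqrt d\,\Lambda^t+8\sqrt d.$$
As $s\le2^d$, we have $\Lambda=O(\sqrt{dL})$, so the last two terms are at most a constant times the first. Substituting $\Lambda^2=O(L\ln s)$ gives (3). ∎

*Proof of Theorem 4.2 and Corollary 4.3.* Let $s=\exp(d^{(q-1)/(pq)}/L^4)$, which lies in $[d,2^d]$ for large $d$. With probability $1-e^{-\Omega(d)}$, the conclusions of Theorems 3.1 and 4.1 hold, as do (10) and
$$\tfrac12\tbinom dt\le\|G\|_2^2\le2\tbinom dt. \tag{11}$$
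Suppose an SPN of size at most $s$ computes $Q$ with $\mathrm{TV}(Q,\mathcal W_G)\le d^{-t}$. Then
$$\mathbb E_Qg\ge\gamma\|G\|_2^2-2d^{-t}\|g\|_\infty=\Omega\big(d^{(q+1)/2}\big).$$
The density of $\mathcal W_G$ is at most $3/2$, so Theorem 4.1 applies to $Q$. Since $t-1=pq$, it gives
$$\mathbb E_Qg=O\big(d\cdot d^{(q-1)/2}L^{-2(t-1)}L^{3t/2-1}\big)=O\big(d^{(q+1)/2}L^{1-t/2}\big).$$
As $t\ge5$, the two bounds contradict each other for large $d$. The corollary is the case $p=q=2$. ∎

*Proof of Proposition 4.4.* Assume (11) and the conclusion of Theorem 3.1. Define $\rho>0$ by $\rho^t=\gamma\|G\|_2L^t$. Then $\rho^2d=O(d^{(q+1)/t}L^2)$, and $\rho<1$ for large $d$. Put
$$h(\mathbf y)=1+\frac{g(\mathbf y)}{\|G\|_2L^t},\qquad\kappa_{\mathbf y}(\mathbf x)=\prod_i(1+\rho y_ix_i).$$
Each $\kappa_{\mathbf y}$ is a product density. Comparing coefficients shows that $\mathbb E_{\mathbf y\sim U}[h(\mathbf y)\kappa_{\mathbf y}]=1+\gamma g$.

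The negative part of $h$ is at most $|h-1|^b$ for any $b\ge1$. By (6) with $b=L^2/4$, its mean is at most $2^{-tL^2/4}\le d^{-t}/2$. So replacing $h$ by its positive part $h_+$ changes the mixture by at most $d^{-t}/2$ in $L_1$.

Now average $h_+(\mathbf y)\kappa_{\mathbf y}$ over $M$ independent uniform samples. The expected squared $L_2$ error is at most
$$\|h\|_2^2(1+\rho^2)^d/M\le2e^{\rho^2d}/M.$$
For $M=\lceil8d^{2t}e^{\rho^2d}\rceil$, some sample has error at most $d^{-t}/2$. Normalizing that average completes the proof. ∎

### B.5 Approximation

*Proof of Theorem 5.1.* Let $f=\sum_S\hat f(S)x_S$ be the density of $\mathcal W$. By (6), $\|f\|_2\le e^t$.

*Trace norms.* For $1\le k\le t$, let $M_k$ be the matrix with rows $i\in[d]$ and columns indexed by $(k-1)$-sets $J$. Its entry is $\hat f(J\cup\{i\})$ if $i\notin J$, and $0$ otherwise. For $A\subseteq[d]$, let $M_k^A$ retain only the entries with $i\in A$ and $J\cap A=\emptyset$. Averaging over a uniform $A$ gives $M_k=2^k\,\mathbb E_AM_k^A$.

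Fix $A$. By hypothesis, $f=\sum_z\lambda_zf_z$ is a mixture, with positive weights, of at most $R$ densities that factor across $(A,A^c)$. The contribution of $f_z$ to $M_k^A$ is $\lambda_z$ times a matrix of rank at most one, whose nonzero entries are distinct coordinates of $m^k(f_z)$. Nonnegativity gives $f_z\le f/\lambda_z$, so $\|f_z\|_2\le e^t/\lambda_z$. Take $b=2(t+\ln R)$. Then (7) and Jensen's inequality give
$$\|M_k^A\|_{\rm tr}\le b^{k/2}\sum_z\lambda_z(e^t/\lambda_z)^{2/b}\le b^{k/2}(e^tR)^{2/b}=e\,b^{k/2}.$$
Hence $\|M_k\|_{\rm tr}\le\nu:=2^te\,b^{t/2}$.

*A small subspace.* Let $n_0=\lceil4t\nu^2/\epsilon^2\rceil$. Let $V\subseteq\mathbb R^d$ be spanned by the leading $n_0$ left singular vectors of each $M_k$, or all of them if there are fewer. Write $n=\dim V\le\min(d,tn_0)$, and let $P$ be the orthogonal projection onto $V$. The remaining singular values are each at most $\nu/n_0$ and sum to at most $\nu$, so
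$$\|(I-P)M_k\|_F^2\le\nu^2/n_0.$$

Let $T_k$ be the symmetric tensor with entry $\hat f(S)/k!$ at each ordering of a $k$-set $S$, and $0$ at repeated indices. Put $T_k'=P^{\otimes k}T_k$. Projecting one mode at a time gives
$$\|T_k-T_k'\|_F^2\le k\,\big\|\big((I-P)\otimes I^{\otimes(k-1)}\big)T_k\big\|_F^2=\frac1{k!}\|(I-P)M_k\|_F^2.$$
Define
$$f'(\mathbf x)=1+\sum_{k=1}^t\ \sum_{i_1,\dots,i_k\text{ distinct}}T_k'(i_1,\dots,i_k)\,x_{i_1}\cdots x_{i_k}.$$
By Parseval's identity,
$$\|f-f'\|_2^2\le\sum_kk!\,\|T_k-T_k'\|_F^2\le t\nu^2/n_0\le\epsilon^2/4.$$

*Running sums.* Let $v_1,\dots,v_n$ be an orthonormal basis of $V$. For $1\le j\le t$ and $c_1,\dots,c_j\in[n]$, consider the statistic
$$Z_{c_1,\dots,c_j}(\mathbf x)=\sum_{i=1}^dx_i^{\,j}\,v_{c_1}(i)\cdots v_{c_j}(i).$$
There are at most $tn^t$ statistics, and every summand lies in $[-1,1]$.

Expand $T_k'$ in the basis $v_{c_1}\otimes\dots\otimes v_{c_k}$. Its coefficients have magnitude at most $e^t$. Inclusion–exclusion over coincidences among $i_1,\dots,i_k$ then writes $f'$ as a polynomial $\Phi$ of degree at most $t$ in the statistics. The absolute values of the coefficients of $\Phi$ sum to $O(d^t)$.

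Round every summand toward zero to a multiple of $\delta$, and call the resulting vector of statistics $\tilde Z$. Each statistic moves by at most $d\delta$ and stays in $[-d,d]$. Hence $|\Phi(\tilde Z)-f'|=O(d^{2t}\delta)$. Choose $\delta=\epsilon/(C_td^{2t})$ so that this is at most $\epsilon/2$. Since $f\ge0$, the function $\tilde f=\max\{\Phi(\tilde Z),0\}$ satisfies $\|f-\tilde f\|_1\le\epsilon$. Its normalization $Q$ is within total variation $\epsilon$ of $\mathcal W$.

In the given order, let the hidden state at each position consist of the current bit and the partial sums of $\tilde Z$. These states form a Markov chain under $U$. They still do under $Q$, which reweights $U$ by a function of the final state. So $Q$ is an HMM with at most $2(2d/\delta+1)^{tn^t}$ states, which gives (5). ∎

*Proof of Corollary 5.2.* An HMM with $r$ states is an SPN with $O(dr)$ nodes, so the upper bound follows from (5) with $t=5$.

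For the lower bound, let $n=\lfloor\epsilon^{-1/5}\rfloor\le d$. Take the distribution of Corollary 4.3 on $n$ bits and append $d-n$ independent uniform bits. This increases neither the degree nor $R_2$. Marginalizing the new bits increases neither SPN size nor total variation. Since $\epsilon\le n^{-5}$, we get $\ln\sigma(d,\epsilon)\ge n^{1/4}/\ln^4n$, which is at least $\epsilon^{-1/21}$ for small $\epsilon$. ∎

*Proof of Proposition 5.3.* Put $\psi=\langle\mathbf x,\mathbf y\rangle/\sqrt n$. Under $\mathcal W$, each of $\mathbf x$ and $\mathbf y$ is uniform, $\mathbb E\psi=1$, and $\mathbb E\psi^2\le2$.

Suppose $Q$ is an HMM as in the statement with $r<e^{\sqrt n/20}/100$ states. Conditioning on the middle state writes its density as a mixture of $r$ products $h_z(\mathbf x)h_z'(\mathbf y)$. Set each factor to zero wherever it exceeds $100r$, and call the resulting measure $Q'$.

On each side, the set where some factor is changed has uniform measure at most $0.01$, hence $Q$-measure at most $0.02$. Therefore the measure $|Q'-\mathcal W|$ has total mass at most $0.06$.

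Take $b=\ln(100r)<\sqrt n/20$. By (7), each truncated factor satisfies $\|m^k\|_2\le e\,b^{k/2}$. Since $\psi^2=1+\frac2n\sum_{i<j}x_ix_jy_iy_j$, it follows that
$$\int\psi\,dQ'\le\frac{e^2b}{\sqrt n}<0.37,\qquad\int\psi^2\,dQ'\le1+\frac{2e^2b^2}n<1.04.$$
Cauchy–Schwarz now gives
$$0.63<\int|\psi|\,d|Q'-\mathcal W|\le\sqrt{0.06\cdot3.04}<0.43,$$
a contradiction. ∎

## C More Related Works

A tensor can have larger nonnegative rank than all of its matricizations already in format $2\times2\times2$; see [19]. That comparison concerns shallow models only. For chains, Guth Jarkovský et al. [7] turn bounds on the entanglement of purification across cuts into matrix product approximations. Their local tensors are not required to be positive.

Hrubeš [9] initiated the study of the monotone cost of small perturbations of a polynomial with full support, and (2) has this form. Chattopadhyay, Datta and Mukhopadhyay [1] proved such bounds through communication complexity. Our perturbations are inverse polynomial and have small signed formulas, so they have no consequence for general circuits.

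Applying level inequalities to the two sides of a rectangle, as in Appendix B.5, is a familiar step in communication complexity; see for example [6]. Reducing a low-degree polynomial by its large singular directions also appears in approximate counting [3]. The new steps in the separation are the simultaneous factorization in Theorem 3.1, the pruning in Lemma B.2, and the recursion over scales in Lemma B.3.
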